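\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{corollary}{COROLLARY}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Survival Curves and Model Selection from Time-Varying Risk Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concordance index with a time-varying risk score is maximised by ranking individuals by their hazard rates. We study what such a ranking determines and how it should be chosen, for continuous event times under conditionally independent right censoring on a finite window. We assume no smoothness, in time or in the covariates, and no model for the censoring. For bounded hazards, we show that the ranks of a score whose concordance is within $\eps$ of the maximum yield individual survival curves with mean error of order $\sqrt\eps+n^{-1/3}$ over the period of follow-up. This rate is minimax. The cube-root term persists under a moment bound of order above two on the hazard, and is lost below two. We then show that concordance is, in the worst case, an inefficient way to choose the ranking. Measure a score by the $L_1$ distance from the true hazard to the hazards that the score orders. Every rule that sees only the observed times, the event indicators and the ranks of those who fail has worst-case error of order at least $n^{-1/4}$, even with two candidates of which one is correct. We construct a different rank statistic. For bounded hazards it selects, from any countable class of scores of VC dimension $d$, a score whose expected error is at most three times the best in the class plus $O(\sqrt{d\log n/n})$. No selection rule can improve the factor three in the underlying oracle inequality.
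\end{abstract}

\section{Introduction}

A prognostic model is asked two kinds of question: which patients are most at risk, and what each patient's chances of survival are. The concordance index of Harrell et al.\ (1984) scores the answer to the first, and is routinely used to choose the model that will answer the second. It has been criticised for ignoring the predicted probabilities (Lillelund et al., 2025) and for responding weakly to real improvements in a model (Cook, 2007). We examine both criticisms when the order of risk may change over time, as it does when hazards cross.

Let $(X_i,U_i,Z_i)$, $i=0,\dots,n$, be independent copies of $(X,U,Z)$, where $X$ is a lifetime, $U\le\T<\infty$ is a censoring time and $Z$ is a covariate in an arbitrary measurable space. We assume that $X$ and $U$ are independent given $Z$, and that for $t\le\T$
$$
P(X>t\mid Z=z)=S(t|z)=e^{-\Lambda(t|z)},\qquad \Lambda(t|z)=\int_0^t\alpha(s|z)\,ds<\infty,
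$$
with a measurable hazard rate $\alpha$. We call any such joint law a \emph{population}. Put $T_i=X_i\wedge U_i$ and $D_i=\I(X_i\le U_i)$. The sample is $(T_i,D_i,Z_i)_{i=1}^n$, and individual $0$ is a new patient. We write $R(t)=\{1\le i\le n:T_i\ge t\}$ for the risk set and $N_i(t)=D_i\I(T_i\le t)$.

A \emph{risk score} is a measurable real function $q(t|z)$. Its concordance is $C_q=\pi_{conc}(q)/\pi_{comp}$, where $\pi_{comp}=P(D_1=1,T_1\le T_2)$ and
$$
\pi_{conc}(q)=E\Big(D_1\I(T_1\le T_2)\big\{\I[q(T_1|Z_1)>q(T_1|Z_2)]+\tfrac12\I[q(T_1|Z_1)=q(T_1|Z_2)]\big\}\Big).
$$
Replacing both expectations by averages over pairs gives the estimate $c_q^n$. Gandy and Matcham (2022) proved that $C_q$ is maximal exactly when $q$ orders the individuals at risk as $\alpha$ does. They also showed that other scores, such as the score $-S(t|z)$ of Antolini et al.\ (2005), can favour a wrong model. Sun et al.\ (2020) had established the optimality of the hazard for an integrated form of the incident/dynamic AUC of Heagerty and Zheng (2005). These results identify the maximiser. They leave open what a score at or near the maximum reveals about survival, and whether maximising $c_q^n$ is a good way to find one.

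We use three measures of quality. The \emph{regret} of a score is
$$
\eps(q)=\pi_{conc}(\alpha)-\pi_{conc}(q),
$$
which equals $\pi_{comp}(C_\alpha-C_q)$ when $\pi_{comp}>0$. Its \emph{defect} is
$$
\Delta(q)=\inf_g E\int_0^T\big|\alpha(t|Z)-g\{t,q(t|Z)\}\big|\,dt,
$$
where $g$ ranges over measurable $[0,\infty]$-valued functions that are non-decreasing in the second argument. This is the distance from the truth to the best hazard model compatible with the ranking. Finally, the \emph{error} of a predicted survival curve is
$$
\err(\hat S)=E\sup_{t\le U_0}|\hat S(t|Z_0)-S(t|Z_0)|.
$$
Stopping at $U_0$ avoids a positivity assumption. If $P(U\ge t_0\mid Z)\ge c>0$, the mean supremum error on $[0,t_0]$ is at most $\err(\hat S)/c$.

For binary outcomes, Narasimhan and Agarwal (2013) showed that isotonic regression turns a score with small ranking regret into accurate probabilities. Jain et al.\ (2026) and Bladt et al.\ (2026) develop isotonic methods for censored data, built on a stochastic ordering of individuals that is the same at all times. Nowak-Vila et al.\ (2023) study the opposite direction for time-constant scores, passing from estimation to concordance. A time-varying ranking poses a different problem. No two events share a time, so there is no useful isotonic regression to run at any one time, and the link $g(t,\cdot)$ may change arbitrarily between events. Stratified Nelson--Aalen estimators with time-dependent strata were studied by McKeague and Utikal (1990) and by Sun et al.\ (2020), who also use ranks within the risk set. Their theory relies on smoothness. Our estimator is of the same general form, but our analysis uses only order.

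The contribution of this paper has three parts, which we summarise for bounded hazards. First, a good ranking is enough to recover survival curves. Section \ref{sec2} constructs from any score $q$ curves with error at most $2\Delta(q)+O(n^{-1/3})$, and shows that $\Delta(q)=O(\sqrt{\eps(q)})$. Second, Section \ref{sec3} introduces a rank statistic that selects from a countable class $\Q$ of VC dimension $d$ a score with expected defect at most $3\inf_\Q\Delta+O(\sqrt{d\log n/n})$. Third, Section \ref{sec4} shows that the concordance index cannot do this. Its worst-case rate with two candidates, one of them correct, is $n^{-1/4}$, and no other use of the ranks of the failing individuals does better. Section \ref{sec5} gives minimax lower bounds for the curves, including for unbounded hazards.

Throughout, $\kappa$ denotes a positive absolute constant that may change between occurrences, and $\iint$ stands for $\int_0^\T\int_0^\infty\cdots\,d\ell\,dt$.

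\section{Recovering Survival Curves}
\label{sec2}

Fix a risk score $q$ and an integer $k\ge2$. At time $t$, list individual $0$ and the members of $R(t)$ in decreasing order of $q(t|Z_i)$. Break ties by independent uniform labels, drawn once for all $n+1$ individuals. If the list has length $L\ge k$, put $m=\lfloor\sqrt{L/k}\rfloor$ and cut the list into $m$ blocks, after the positions
$$
k,\ 4k,\ 9k,\ \dots,\ (m-1)^2k.
$$
Let $J(t)$ consist of the other members of the block containing $0$. If $L<k$, let $J(t)$ be empty. With $0/0=0$, define
$$
\hat\Lambda(t)=\int_0^t\frac{\sum_{i\in J(s)}dN_i(s)}{|J(s)|},\qquad \hat S_{q,k}(t|Z_0)=e^{-\hat\Lambda(t)}.
$$
The covariates enter only through ranks, and there is no smoothing over time. The blocks are smallest at the top of the list, where large hazards can be concentrated.

Apart from the quality of $q$, our bounds involve the population only through the tail of its hazard. Let $p(t,\ell)=P[T\ge t,\ \alpha(t|Z)>\ell]$, so that $\iint p=P(D=1)\le1$, and put
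$$
a(\lambda)=\iint\min(p,\lambda),\qquad b(\lambda)=\iint\min(p,\sqrt{\lambda p}),\qquad \beta=\iint\sqrt p .
$$
Then $b(\lambda)\le\beta\sqrt\lambda$, and $b(\lambda)\to0$ as $\lambda\to0$ in every population by dominated convergence. If $\alpha\le B/\T$, then $a(\lambda)\le B\lambda$ and, by the Cauchy--Schwarz inequality, $\beta\le\sqrt B$.

\begin{theorem}\label{thm1}
For every population, every risk score $q$, every $k\ge2$ and every $\lambda>0$,
\begin{gather}
\err(\hat S_{q,k})\le 2\Delta(q)+14\,b(k/n)+2/k,\label{eq:curve}\\
\eps(q)\le\Delta(q)\le a(\lambda)+\eps(q)/(2\lambda).\label{eq:regret}
\end{gather}
In particular, if $\alpha\le B/\T$, then $\Delta(q)\le\sqrt{2B\eps(q)}$ and, for $n\ge2$ and $k=\lceil n^{1/3}\rceil$,
$$
\err(\hat S_{q,k})\le\sqrt{8B\eps(q)}+(20\sqrt B+2)\,n^{-1/3}.
$$
\end{theorem}

With $k=\lceil n^{1/3}\rceil$, a score of maximal concordance therefore gives consistent survival curves in every population, bounded or not.

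The proof works with one level set of the hazard at a time. Define
$$
\delta_q(t,\ell)=\inf_{x\in\mathbb R}P\big\{T\ge t,\ \I[\alpha(t|Z)>\ell]\ne\I[q(t|Z)>x]\big\}\le p(t,\ell).
$$
For a finite set $R$ of individuals and a time $t$, call the sets $\{i\in R:q(t|Z_i)>x\}$, $x\in\mathbb R$, the \emph{top sets} of $q$. They are nested, and include $\emptyset$ and $R$. For $A\subset R$ let
$$
F_q(A)=\min\{|A\triangle I|: I\text{ is a top set of }q\}\le|A|.
$$

\begin{lemma}\label{lem1}
We have $\Delta(q)=\iint\delta_q$, and \eqref{eq:regret} holds.
\end{lemma}

\begin{lemma}\label{lem2}
Let a finite set $R$ be listed and cut into blocks as above. Put $\Pi_{ij}=1/(s-1)$ if $i\ne j$ lie in a common block of size $s$, and $\Pi_{ij}=0$ otherwise. If $|R|<k$, put $\Pi=0$. Then, with $\phi(x)=\min(x,\sqrt{kx})$, every $A\subset R$ satisfies
$$
\|\Pi\I_A-\I_A\|_1\le2F_q(A)+12\,\phi(|A|),\qquad \sum_{i\in R}\sum_{j\in A}\Pi_{ij}^2\le\frac4k\,\phi(|A|).
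$$
\end{lemma}

All lemmas are proved in the Appendix. The following proof treats the new patient as an exchangeable member of the sample, a device familiar from Stone (1977).

\begin{proof}[Proof of Theorem \ref{thm1}]
Write $\Lambda(t)=\Lambda(t|Z_0)$. We first show that
\begin{equation}\label{eq:convert}
\err(\hat S_{q,k})\le E\sup_{t\le T_0}|\hat\Lambda(t)-\Lambda(t)|.
\end{equation}
Condition on everything except $X_0$, and write $E_0$ for the conditional expectation. This fixes the non-decreasing function $\hat\Lambda$. Let $t\le U_0$. If $\hat\Lambda(t)\ge\Lambda(t)$, then
$$
0\le e^{-\Lambda(t)}-e^{-\hat\Lambda(t)}\le e^{-\Lambda(t)}\{\hat\Lambda(t)-\Lambda(t)\}=E_0\big[\I(X_0>t)\{\hat\Lambda(t)-\Lambda(t)\}\big].
$$
Otherwise we use that $\Lambda(t\wedge X_0)$ is a unit exponential variable truncated at $\Lambda(t)$, so that
$$
0\le e^{-\hat\Lambda(t)}-e^{-\Lambda(t)}=\int_{\hat\Lambda(t)}^{\Lambda(t)}e^{-u}du=E_0\{\Lambda(t\wedge X_0)-\hat\Lambda(t)\}_+ .
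$$
Both right-hand sides are at most $E_0|(\hat\Lambda-\Lambda)(t\wedge X_0)|$. Since $t\wedge X_0\le T_0$, this proves \eqref{eq:convert}.

For $t\le T_0$, the list used by the estimator is $R^+(t)=\{0\le i\le n:T_i\ge t\}$. Let $\Pi(t)$ be the matrix of Lemma \ref{lem2} for $R^+(t)$, extended by zeros, and let $v_i(t)=\I(T_i\ge t)\alpha(t|Z_i)$. Then
$$
(\hat\Lambda-\Lambda)(t\wedge T_0)=\int_0^t(\Pi v-v)_0\,ds+M(t),\qquad M(t)=\sum_j\int_0^t\Pi_{0j}\,(dN_j-v_j\,ds).
$$
Use the filtration generated by the $N_j$, with all covariates, censoring times and labels known at time zero. Then $\Pi$ is bounded and predictable, and $N_j$ has intensity $v_j$. Hence $M$ is a martingale with $EM(\T)^2=E\int_0^\T\sum_j\Pi_{0j}^2v_j\,dt$ (Andersen et al., 1993, Chapter II).

The definitions of $\Pi$ and $v$ treat all $n+1$ individuals alike. Inside expectations we may therefore replace the index $0$ by an average over $0,\dots,n$. Moreover, $v(t)=\int_0^\infty\I_{A(t,\ell)}\,d\ell$, where $A(t,\ell)=\{i\in R^+(t):\alpha(t|Z_i)>\ell\}$. Since the mean of a minimum is at most the minimum of the means, and $\phi$ is concave,
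$$
EF_q\{A(t,\ell)\}\le(n+1)\delta_q(t,\ell),\qquad E\phi(|A(t,\ell)|)\le(n+1)\min(p,\sqrt{kp/n}).
$$
With $b=b(k/n)$, Lemmas \ref{lem1} and \ref{lem2} give
\begin{align*}
E\int_0^\T|(\Pi v-v)_0|\,dt&\le\frac1{n+1}\iint E\|\Pi\I_A-\I_A\|_1\le2\Delta(q)+12b,\\
EM(\T)^2&=\frac1{n+1}\iint E\sum_i\sum_{j\in A}\Pi_{ij}^2\le\frac{4b}k .
\end{align*}
By Doob's inequality, $E\sup_t|M(t)|\le4\sqrt{b/k}\le2b+2/k$. This proves \eqref{eq:curve}. The last two claims follow by optimising $\lambda$ in \eqref{eq:regret} and using $b(k/n)\le\sqrt{Bk/n}$ with $k\le2n^{1/3}$.
\end{proof}

\section{Selecting a Risk Score}
\label{sec3}

Theorem \ref{thm1} suggests choosing the score with the smallest defect. We now do so without estimating the hazard or the link $g$.

Consider a score $q$ and a challenger $q'$. At time $t$, list $R(t)$ in decreasing order of $q'(t|Z_i)$, breaking ties by index. Let $P_i$ be the set of individuals listed before $i$. With $F_q$ computed in $R(t)$, put
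$$
\psi_i(t)=F_q(P_i\cup\{i\})-F_q(P_i)\in\{-1,0,1\},
$$
and put $\psi_i(t)=0$ for $i\notin R(t)$. Thus $\psi_i$ records whether adding $i$ to the challenger's shortlist moves it further from, or closer to, a shortlist that $q$ could have produced. For example, if $q'$ lists $1,2,3,4$ and $q$ lists $1,3,2,4$, then $\psi=(0,1,-1,0)$. The \emph{gain} of $q'$ over $q$ is
$$
G_n(q',q)=\frac1n\sum_{i=1}^nD_i\,\psi_i(T_i).
$$
Like $c_q^n$, it is unchanged by strictly increasing, time-dependent transformations of the scores. Given the two sorted lists, each event needs $O(n)$ operations.

Let $\Q$ be a countable class of scores. We select the score over which the best challenger gains least:
$$
\hat q\in\arg\min_{q\in\Q}G_n^*(q),\qquad G_n^*(q)=\max_{q'\in\Q}G_n(q',q).
$$
The extrema are attained because $nG_n$ is an integer in $[-n,n]$, and we take the first minimiser in an enumeration of $\Q$. By the \emph{VC dimension} of $\Q$ we mean that of the sets $\{(t,z,z'):q(t|z)>q(t|z')\}$, $q\in\Q$. For a finite class it is at most $\log_2|\Q|$.

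\begin{theorem}\label{thm2}
(a) Let $\Q$ be countable with VC dimension at most $d$, where $d\ge1$. Let $n\ge2$ and $\eta=d\log n/n$. In every population,
$$
E\Big[\Delta(\hat q)-3\inf_{q\in\Q}\Delta(q)\Big]_+\le\kappa\{\sqrt\eta+b(\eta)\}.
$$
(b) The factor $3$ is optimal. There are two scores $q_1,q_2$ such that, for every $\theta\in(0,3)$, every $n$ and every rule $\tilde q$ that chooses between them from the sample, some population with $\T=1$ and $\alpha\le1$ has
$$
E\big[\Delta(\tilde q)-(3-\theta)\min_j\Delta(q_j)\big]_+\ge\theta/25.
$$
\end{theorem}

Applying Theorem \ref{thm1} conditionally on one half of the sample gives a complete prediction procedure.

\begin{corollary}\label{cor1}
Let $\Q$ be as in Theorem \ref{thm2}(a) and let $n\ge4$. Select $\hat q$ on the first $\lfloor n/2\rfloor$ individuals, and compute $\hat S=\hat S_{\hat q,k}$ on the others with $k=\lceil n^{1/3}\rceil$. In every population with $\beta<\infty$,
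$$
\err(\hat S)\le6\inf_{q\in\Q}\Delta(q)+\kappa(1+\beta)\Big(\sqrt{\frac{d\log n}n}+n^{-1/3}\Big).
$$
\end{corollary}

The selection rule follows the pattern of minimum distance density estimation (Yatracos, 1985; Devroye and Lugosi, 2001), where the factor $3$ is also optimal (Bousquet et al., 2019). Here each candidate stands for a whole cone of hazards. We need one bounded test function that separates every hazard ordered by $q'$ from the cone of $q$ by its full distance. The next lemma shows that $\psi$ does this. Its upper bound is an instance of the greedy construction of Edmonds (1970) for submodular functions.

\begin{lemma}\label{lem3}
For every $t$ and every $A\subset R(t)$,
$$
F_q(A)-2F_{q'}(A)\le\sum_{i\in A}\psi_i(t)\le F_q(A).
$$
\end{lemma}

From now on let $A(t,\ell)=\{i\in R(t):\alpha(t|Z_i)>\ell\}$. The sample defect and the compensator of the gain are
$$
\Delta_n(q)=\frac1n\iint F_q\{A(t,\ell)\},\qquad \bar G_n(q',q)=\frac1n\int_0^\T\sum_i\psi_i(t)\alpha(t|Z_i)\,dt .
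$$

\begin{lemma}\label{lem4}
Under the assumptions of Theorem \ref{thm2}(a), let $\zeta_1=\sup_q|\Delta_n(q)-\Delta(q)|$ and $\zeta_2=\sup_{q,q'}|G_n(q',q)-\bar G_n(q',q)|$, with suprema over $\Q$. Then $E\zeta_1\le\kappa\,b(\eta)$ and $E\zeta_2\le\kappa\sqrt\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) Apply Lemma \ref{lem3} to $A(t,\ell)$ and integrate. This gives
\begin{equation}\label{eq:sandwich}
\Delta_n(q)-2\Delta_n(q')\le\bar G_n(q',q)\le\Delta_n(q).
\end{equation}
Hence, for every $q\in\Q$,
$$
\Delta_n(\hat q)-2\Delta_n(q)\le\bar G_n(q,\hat q)\le G_n^*(\hat q)+\zeta_2\le G_n^*(q)+\zeta_2\le\Delta_n(q)+2\zeta_2 .
$$
It follows that $\Delta(\hat q)\le3\inf_\Q\Delta+4\zeta_1+2\zeta_2$, and Lemma \ref{lem4} completes the proof.

(b) Let $Z=(z_1,z_2)$ be uniform on $\{0,1\}^2$, let $U=1$, and let $q_j(t|z)=z_j$. Divide $[0,1]$ into $K$ equal cells. In each cell an independent fair coin decides whether the hazard is $z_1$ or $(1-z_1)z_2$. Each outcome of the coins defines a population. We keep $n$ fixed and let $K\to\infty$.

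By the law of large numbers, $\Lambda(t|z)\to t\max(z_1,z_2)/2$ in probability. The mass at risk at each of the three points $z\ne(0,0)$ thus tends to $\mu(t)=e^{-t/2}/4$, and the mass at the origin is $1/4$. At these limiting masses and for $\ell<1$, the pair $(\delta_{q_1},\delta_{q_2})$ equals $(0,2\mu)$ in cells of the first kind and $(\mu,\mu)$ in cells of the second kind. By Lemma \ref{lem1}, in probability,
$$
\Delta(q_1)\to\Delta_0,\qquad\Delta(q_2)\to3\Delta_0,\qquad\Delta_0=\tfrac12\int_0^1\mu(t)\,dt>0.09 .
$$

The sample has density $4^{-n}\prod_i\alpha(T_i|Z_i)^{D_i}e^{-\Lambda(T_i|Z_i)}$. Distinct event times eventually lie in different cells. Averaged over the coins, the density therefore converges almost everywhere to that for the hazard $\max(z_1,z_2)/2$. By Scheff\'e's lemma the laws converge in total variation. The same limit arises if the roles of $z_1$ and $z_2$ in the construction are interchanged. We may therefore assume that under the limit law the rule chooses $q_2$ with probability at least $1/2$. The expectation in (b), averaged over the coins, then has limit inferior at least $\theta\Delta_0/2>\theta/25$.
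\end{proof}

Inequality \eqref{eq:sandwich} also explains what the gain measures. If $q$ has maximal concordance, then $\Delta_n(q)=0$ almost surely, so no challenger has positive expected gain at any sample size. If instead the challenger has maximal concordance, the compensator of its gain equals the sample defect of $q$ exactly.

\section{Limits of Selection by Concordance}
\label{sec4}

Suppose that $\alpha\le B/\T$, that there are two candidates, and that one has maximal concordance. By Theorem \ref{thm2}, selection by gain has expected defect $O(\sqrt{\log n/n})$. Let $\tilde q$ be the candidate with the larger $c_q^n$. The numerator of $c_q^n$ is a U-statistic with variance at most $1/n$, so $E\eps(\tilde q)\le2/\sqrt n$. Theorem \ref{thm1} then gives
\begin{equation}\label{eq:quarter}
E\Delta(\tilde q)\le2\sqrt B\,n^{-1/4}.
\end{equation}
We show that this slower rate is exact, and that reweighting the index over time cannot improve it.

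For a score without ties, let $r_i^q$ be the position of $i$ when $R(T_i)$ is listed in decreasing order of $q(T_i|\cdot)$. An \emph{event-rank rule} chooses between $q_1$ and $q_2$, possibly at random, using only the vectors $(T_i,D_i,D_ir_i^{q_1},D_ir_i^{q_2})$ arranged in order of time. Since
$$
c_q^n=\frac{\sum_iD_i\{|R(T_i)|-r_i^q\}}{\sum_iD_i\{|R(T_i)|-1\}},
$$
selection by concordance is such a rule. So is selection by concordance with the Kaplan--Meier weights of Uno et al.\ (2011), by the weighted mean ranks of Saha-Chaudhuri and Heagerty (2013), or by the number of events in any top fraction of the risk set.

\begin{theorem}\label{thm3}
There are absolute constants $\kappa>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every event-rank rule, there is a population with $U=\T=1$ and $\alpha\le1$, and there are candidates $\{q_1,q_2\}=\{q^+,q^-\}$, almost surely without ties, such that:
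\begin{enumerate}
\item[(i)] $\Delta(q^+)=0$, so $q^+$ has maximal concordance;
\item[(ii)] $\Delta(q^-)\ge\kappa n^{-1/4}$, and every predictor $\hat S$ that uses $Z_0$ only through the path $q^-(\cdot|Z_0)$ has $\err(\hat S)\ge\kappa n^{-1/4}$;
\item[(iii)] the rule chooses $q^-$ with probability at least $\kappa$.
\end{enumerate}
\end{theorem}

The construction has a high-risk and a low-risk group at each time. The score $q^-$ blurs the boundary between them, and the boundary moves so that its position cannot be learnt.

Put $h=n^{-1/4}$ and divide $[0,1]$ into $K=n^3$ equal cells. Let $Z=(\sigma,x_1,y_1,\dots,x_K,y_K)$ have independent coordinates, with $\sigma$ uniform on $\{-1,1\}$ and the others uniform on $(0,1)$. Given numbers $u_1,\dots,u_K$, define for $t$ in cell $j$
$$
\alpha(t|Z)=\I(y_j\le u_j+\sigma h),\qquad q^+(t|Z)=\alpha(t|Z)+x_j,\qquad q^-(t|Z)=-y_j .
$$
We draw the $u_j$ independently. With probability $1/2$, $u_j=2$. Otherwise $u_j$ has a fixed smooth density $w$ on $\mathbb R$ that vanishes outside $[1/4,3/4]$.

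\begin{lemma}\label{lem5}
Consider one cell and $N$ individuals, $n/4\le N\le n$, with fixed signs whose average $\bar\sigma$ satisfies $|\bar\sigma|\le8h$. Draw $u_j$ and the individuals' coordinates $x_j,y_j$. Let $\nu(r,s)$ be the expected number of individuals with hazard one, position $r$ under $q^+$ and position $s$ under $q^-$. There is a symmetric function $f$ on $[0,1]^2$, depending only on $h$ and $w$, such that $1/2\le f\le3$ and
$$
N\nu(r,s)=f(r/N,s/N)+O(n^{-1/2}),
$$
uniformly in $N$, in $1\le r,s\le N$ and in the signs.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $n$ be large enough that $h\le1/4$. Claim (i) holds because $\alpha=\I(q^+>1)$.

With probability $1-o(1)$, at least $K/4$ of the $u_j$ lie in $[1/4,3/4]$. We show that (ii) holds for every such sequence. In each of those cells, the event $|y_j-u_j|<h$ has probability $2h$, and on it the hazard is $\I(\sigma=1)$. The sign is independent of the path of $q^-$, and $S\ge e^{-1}$. Hence $\delta_{q^-}(t,\ell)\ge h/e$ in those cells for $\ell<1$, and $\Delta(q^-)\ge h/(4e)$. Likewise, changing $\sigma$ from $-1$ to $1$ increases $\Lambda(1|Z)$ by $K^{-1}\sum_j\I(|y_j-u_j|<h)$ almost surely. It therefore changes $S(1|Z)$ by at least $h/(2e)$ on average. A predictor that does not see the sign has error at least half of this.

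For (iii), let $P$ be the law of the event-rank data when $(q_1,q_2)=(q^+,q^-)$, averaged over the $u_j$. Let $P'$ be the law when the candidates are presented in the other order. It is obtained from $P$ by interchanging the two ranks at every event.

Call the state at the start of a cell \emph{good} if the number $N$ at risk is at least $n/4$ and their average sign satisfies $|\bar\sigma|\le8h$. Given the $u_j$, the individuals are independent, $P(T\ge t)\ge e^{-1}>1/4$, and $|E\sigma\I(T\ge t)|\le h$. By Hoeffding's inequality and a union bound, all $K$ states are good with probability $1-o(1)$. The probability that some cell contains two events is at most $n^2/K=o(1)$.

The variables belonging to cell $j$ are independent of the signs and of the history before that cell. Condition on these signs and this history, and suppose the state is good. The density of observing exactly one event in the cell, at time $t$ and with ranks $(r,s)$, lies between $e^{-n/K}\nu(r,s)$ and $\nu(r,s)$. By Lemma \ref{lem5} it has the form
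\begin{equation}\label{eq:celldensity}
\nu_N^*(r,s)\{1+O(n^{-1/2})\},\qquad \nu_N^*(r,s)=f(r/N,s/N)/N .
\end{equation}

Now modify the process. Follow it until a cell starts in a state that is not good, or contains more than one event. In the latter case record that cell as empty. Generate each remaining cell as follows, with $N$ equal to $n$ minus the number of events recorded so far: record one event with density $\nu_N^*(r,s)$, $1\le r,s\le N$, and otherwise record none. The event has probability at most $3n/K$, so this is well defined. Let $\tilde P$ be the resulting law and $\tilde P'$ its image under interchange of ranks. They are within $o(1)$ of $P$ and $P'$ in total variation.

Under $\tilde P$, the event density in a cell given the \emph{recorded} past is a mixture of densities of the form \eqref{eq:celldensity}, all with the same $N$. It is therefore of that form too. Since $\nu_N^*$ is symmetric and positive, the same holds under $\tilde P'$, and the two laws have the same null sets. The $\chi^2$ divergence between their conditional laws in one cell is thus
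$$
O(n^{-1})\,\frac{3n}K+O\big\{(\sqrt n/K)^2\big\}=O(1/K),
$$
where the second term comes from the outcome with no event. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so the chain rule gives $\mathrm{KL}(\tilde P,\tilde P')=O(1)$. For any two laws,
\begin{equation}\label{eq:bh}
\int\min(d\tilde P,d\tilde P')\ge\tfrac12\exp\{-\mathrm{KL}(\tilde P,\tilde P')\}
\end{equation}
(Tsybakov, 2009, Lemma 2.6). Hence, for large $n$, the probabilities of choosing $q^-$ under $P$ and under $P'$ have a sum bounded below by a positive absolute constant. Fix the order of presentation with the larger probability. The sequences $(u_j)$ for which (ii) was not established have probability $o(1)$, so some remaining sequence satisfies (iii).
\end{proof}

By \eqref{eq:quarter}, the concordance index attains the best rate among event-rank rules for this problem. The gain escapes the lower bound because it also uses how the two scores jointly order the individuals who do \emph{not} fail.

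\section{Minimax Rates}
\label{sec5}

We now compare our curves with arbitrary estimators, which may know the candidate scores and use the covariates in full. Let $\T=1$. For $\gamma\in(1,\infty)$, consider the condition
$$
E\int_0^T\alpha(t|Z)^\gamma\,dt\le1,
$$
and for $\gamma=\infty$ read it as $\alpha\le1$. Let $\mathcal R_n(\Q,\gamma,\eps)=\inf_{\hat S}\sup\err(\hat S)$, where the supremum is over populations that satisfy this condition and have $\inf_{q\in\Q}\eps(q)\le\eps$. Suprema over scores and classes below include the choice of covariate space.

\begin{theorem}\label{thm4}
Let $n\ge4$ and $\eps\in[0,1]$.

(a) Let $\gamma\in(1,\infty]$ with $\gamma\ne2$. Put $\rho=(\gamma-1)/(2\gamma-1)$, with $\rho=1/2$ for $\gamma=\infty$. Up to factors depending only on $\gamma$,
$$
\sup_q\mathcal R_n(\{q\},\gamma,\eps)\asymp
\begin{cases}
\eps^\rho+n^{-1/3},&\gamma>2,\\
\eps^\rho+n^{-\rho},&\gamma<2.
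\end{cases}
$$
The rate is attained by $\hat S_{q,k}$ with $k=\lceil n^{\min(\rho,1/3)}\rceil$.

(b) For integers $1\le d\le n$, with the supremum over countable classes of VC dimension at most $d$,
$$
\frac1\kappa\Big(\sqrt\eps+\sqrt{\frac dn}+n^{-1/3}\Big)\le\sup_\Q\mathcal R_n(\Q,\infty,\eps)\le\kappa\Big(\sqrt\eps+\sqrt{\frac{d\log n}n}+n^{-1/3}\Big).
$$
\end{theorem}

The proof is in the Appendix. The slower rate for $\gamma<2$ comes from populations in which many small groups take turns at the top of the ranking. Each has a short period of high risk, during which too few events are observed.

\section{Discussion}

The two criticisms of concordance have different answers. A time-varying ranking contains no probabilities, but when it is close to the hazard ranking the probabilities can be restored from data. For bounded hazards the cost is $n^{-1/3}$, whatever the dimension of the covariate and however often the hazards cross. This is a converse to the theorem of Gandy and Matcham (2022): the true model maximises concordance, and every maximiser over all scores leads back to the true curves.

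The insensitivity of the index is real. A defect of size $h$ may cost only order $h^2$ in concordance, and every event-rank rule needs of order $h^{-4}$ individuals to detect it reliably in the worst case. Selection by gain needs of order $h^{-2}$, up to a logarithm, and still uses only ranks. In exchange, it compares scores in pairs rather than assigning each a number of its own.

Several questions remain. We have not removed the logarithm in Theorem \ref{thm4}(b), settled the boundary case $\gamma=2$, or treated discrete event times. We give no efficient algorithm for minimising $G_n^*$ over an infinite class. Finally, Theorems \ref{thm2}(b) and \ref{thm3} use hazards that vary rapidly in time, and do not indicate how large the difference between the selection methods is in typical applications.

\appendix
\section{Appendix}
\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem1}]
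The first claim is a version of the level-set formula for the $L_1$ distance to monotonicity used in property testing (Berman et al., 2014). For any admissible $g$,
$$
|\alpha-g|=\int_0^\infty|\I(\alpha>\ell)-\I(g>\ell)|\,d\ell .
$$
The set $\{y:g(t,y)>\ell\}$ is an upper half-line, or is empty or all of $\mathbb R$. Its indicator is a pointwise limit of indicators of intervals $(x,\infty)$ with rational $x$. This shows that $\Delta(q)\ge\iint\delta_q$. It also shows that rational $x$ suffice in the definition of $\delta_q$, which is therefore measurable. Conversely, given $\theta>0$, let $x(t,\ell)$ be the first rational in an enumeration that attains $\delta_q(t,\ell)$ to within $\theta e^{-\ell}$. The function $g(t,y)=\int_0^\infty\I[y>x(t,\ell)]\,d\ell$ is admissible, and the triangle inequality gives $\Delta(q)\le\iint\delta_q+\theta\T$.

Let $\mu_t(dz)=P(T\ge t,Z\in dz)$, so that $P(D=1,T\in dt,Z\in dz)=\alpha(t|z)\mu_t(dz)\,dt$. Combining the pairs $(z,z')$ and $(z',z)$ in $\pi_{conc}$ gives
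$$
\eps(q)=\int_0^\T\!\!\int\!\!\int\{\alpha(t|z)-\alpha(t|z')\}_+\big\{\I[q(t|z)<q(t|z')]+\tfrac12\I[q(t|z)=q(t|z')]\big\}\mu_t(dz)\mu_t(dz')\,dt .
$$
For fixed $(t,\ell)$ put $m_1(x)=\mu_t(\alpha>\ell,\,q\le x)$ and $m_0(x)=\mu_t(\alpha\le\ell,\,q>x)$. Writing the positive part as an integral over levels, we obtain
$$
\eps(q)=\iint e,\qquad e=e(t,\ell)=\int\tfrac12\{m_0(x)+m_0(x-)\}\,dm_1(x),
$$
while $\delta=\delta_q(t,\ell)=\inf_x\{m_1(x)+m_0(x)\}$.

For any $x$, a pair with $q(t|z)\le q(t|z')$ has $q(t|z)\le x$ or $q(t|z')>x$. As $\mu_t$ has mass at most one, $e\le m_1(x)+m_0(x)$. Hence $e\le\delta$, which gives $\eps(q)\le\Delta(q)$.

In the other direction, $m_0\ge(\delta-m_1)_+$, and the same holds for left limits. The function $u\mapsto(\delta-u)_+$ is convex, so across each jump of $m_1$ the trapezoidal rule bounds its integral from above. Therefore
$$
e\ge\int_0^{p(t,\ell)}(\delta-u)_+\,du=\delta^2/2 .
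$$
Since $(\delta-\lambda)_+\le\delta^2/(4\lambda)$, we get $\delta\le\min(p,\lambda)+e/(2\lambda)$. Integration completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
If $|R|<k$, then $\Pi=0$ and $\phi(|A|)=|A|$, so both claims hold. Otherwise, suppose that position $r$ lies in block $j$. The last position $r'$ of this block satisfies $kj^2\le r'<k(j+1)^2$, and its size is $s=r'-k(j-1)^2$. Thus $k\le s\le4kj$. Factorising the difference of squares gives $s\ge\sqrt{kr'}\ge\sqrt{kr}$. Also $r>k(j-1)^2$, so $kj\le k+\sqrt{kr}$. Together,
\begin{equation}\label{eq:blocks}
\max(k,\sqrt{kr})\le s\le8\max(k,\sqrt{kr}).
\end{equation}

Let $I$ be a top set with $|A\triangle I|=F_q(A)$. It is an initial segment of the list, and $|I|\le2|A|$. The matrix $\Pi$ is doubly stochastic, so
$$
\|\Pi\I_A-\I_A\|_1\le2F_q(A)+\|\Pi\I_I-\I_I\|_1 .
$$
The last term vanishes unless $I$ splits a block, which must be the block containing position $|I|$. If that block has size $s$ and has $x$ members in $I$, with $1\le x\le s-1$, the term equals
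$$
\frac{2x(s-x)}{s-1}\le\min(2x,s)\le\min\big\{4|A|,\ 8\max(k,\sqrt{2k|A|})\big\}\le12\,\phi(|A|).
$$
For the second claim, \eqref{eq:blocks} and $s-1\ge s/2$ give
$$
\sum_{j\in A}\sum_i\Pi_{ij}^2\le\sum_{r=1}^{|A|}\frac2{\max(k,\sqrt{kr})}\le\min\Big(\frac{2|A|}k,\ 4\sqrt{\frac{|A|}k}\Big)\le\frac4k\phi(|A|).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem3}]
For any sets $A,A',I,I'$,
$$
|(A\cup A')\triangle(I\cup I')|+|(A\cap A')\triangle(I\cap I')|\le|A\triangle I|+|A'\triangle I'| .
$$
This holds element by element, because sorting two pairs of numbers does not increase their $\ell_1$ distance. The top sets of $q$ are closed under unions and intersections. Minimising over $I$ and $I'$ therefore gives
$$
F_q(A\cup A')+F_q(A\cap A')\le F_q(A)+F_q(A').
$$
Apply this to the sets $P_i$ and $(P_i\cap A)\cup\{i\}$ to obtain
$$
\psi_i\le F_q\{(P_i\cap A)\cup\{i\}\}-F_q(P_i\cap A).
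$$
Summed over $i\in A$ in list order, the right-hand side telescopes to $F_q(A)$. This is the upper bound.

Let $I$ be a top set of $q'$ with $|A\triangle I|=F_{q'}(A)$. It is an initial segment of the list, so $\sum_{i\in I}\psi_i=F_q(I)$ by telescoping. Adding or removing one element changes $F_q$ by at most one, and $|\psi_i|\le1$. Hence
$$
\sum_{i\in A}\psi_i\ge F_q(I)-|A\triangle I|\ge F_q(A)-2|A\triangle I|.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem4}]
We use two standard facts. By Sauer's lemma, a class of VC dimension at most $d$ picks out at most $(m+1)^d$ subsets of $m$ points. Second, let $P_n$ be the empirical law, and suppose a countable class of events picks out at most $s$ subsets of any $2n$ points. Then each of $\sup(P-P_n)/\sqrt P$ and $\sup(P_n-P)/\sqrt{P_n}$ exceeds $x$ with probability at most $4se^{-nx^2/4}$ (Boucheron et al., 2005, Theorem 5.1).

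\emph{The bound on $\zeta_1$.} Fix $(t,\ell)$. Consider the events in the definition of $\delta_q(t,\ell)$, for $q\in\Q$ and rational $x$. The class $\Q$ induces at most $(4n^2+1)^d$ weak orderings of $2n$ points, so we may take $s=(4n^2+1)^d(2n+1)$. Let $V$ be the supremum of $(\sqrt{P_n}-\sqrt P)^2$ over these events. Since $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{x\vee y}$, we have $P(V>v)\le8se^{-nv/4}$, and so $EV\le\kappa\eta$.

The quantity $\hat\delta_q=F_q\{A(t,\ell)\}/n$ is $\delta_q$ with $P_n$ in place of $P$. Hence $|\hat\delta_q^{1/2}-\delta_q^{1/2}|\le\sqrt V$, and
$$
\sup_q|\hat\delta_q-\delta_q|\le2\sqrt{pV}+V .
$$
If $p\ge\eta$, this has mean at most $\kappa\sqrt{\eta p}$. If $p<\eta$, we use instead that the supremum is at most $p+|A(t,\ell)|/n$, which has mean $2p$. Integrating over $(t,\ell)$ gives $E\zeta_1\le\kappa b(\eta)$.

\emph{The bound on $\zeta_2$.} Replace each $U_i$ by $\sup\{t\le U_i:\Lambda(t|Z_i)\le2\log n\}$. This preserves conditional independence and changes the sample with probability at most $1/n$. Also $\zeta_2\le1+n^{-1}\sum_i\Lambda(T_i|Z_i)$. This bound has $L_2$ norm at most $1+\sqrt2$, since $\Lambda(T|Z)$ is stochastically dominated by a unit exponential. By the Cauchy--Schwarz inequality, the replacement costs at most $3/\sqrt n$. We may thus assume $\Lambda(U|Z)\le2\log n$.

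We use a Poisson form of sequential symmetrisation (cf.\ Rakhlin et al., 2015). Given all $(Z_i,U_i)$, give individual $i$ an independent Poisson process on $[0,U_i]$ with intensity $2\alpha(\cdot|Z_i)$. Attach an independent fair sign to every point. Let $T_i$ be the first positive point of $i$, with $D_i=1$, and let $(T_i,D_i)=(U_i,0)$ if there is none. This reproduces the law of the sample. List all points as $s_1<\dots<s_J$, with owners $i_j$ and signs $\xi_j$, and put
$$
W(q',q)=\sum_{j=1}^J\xi_j\psi_{i_j}(s_j).
$$
The positive points contribute $nG_n$. Given the sample and the $U_i$, the negative points form Poisson processes with intensities $\alpha(\cdot|Z_i)$, so their contribution has conditional mean $-n\bar G_n$. By Jensen's inequality, $nE\zeta_2\le E\sup|W|$.

Now condition on everything except the signs. As a function of the signs, $W$ depends on $q$ and $q'$ only through their comparisons at the $Jn^2$ triples $(s_j,Z_i,Z_{i'})$. There are therefore at most $\mathcal N=(Jn^2+1)^{2d}$ distinct such functions. The risk set $R(s_j)$, and hence $\psi_{i_j}(s_j)$, is determined by $\xi_1,\dots,\xi_{j-1}$. Let $J'=\sum_j\I[i_j\in R(s_j)]$. From $\cosh x\le e^{x^2/2}$ it follows that $\exp(\pm\theta W-\theta^2J'/2)$ has conditional mean at most one for every $\theta>0$. Summing over the $2\mathcal N$ possibilities and applying Jensen's inequality to the logarithm gives
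$$
E\sup|W|\le\theta^{-1}E\log(2\mathcal N)+\theta EJ'/2 .
$$
Here $EJ'=2E\sum_iD_i\le2n$. Also $EJ\le4n\log n$, so $E\log(2\mathcal N)\le\kappa d\log n$. Taking $\theta=\sqrt\eta$ gives $E\zeta_2\le\kappa\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem5}]
Let $\nu_u$ be the expected number given $u_j=u$, and write $x=r/N$ and $y=s/N$. If $u=2$, everyone has hazard one and the two orderings are independent and uniform, so $N\nu_u=1$.

Let $u\in[1/4,3/4]$. Let $M$ be the number of individuals with hazard one, and let $\chi$ indicate that the individual in position $s$ under $q^-$ is among them. The score $q^+$ puts these $M$ individuals first, in uniformly random order. Hence
$$
N\nu_u(r,s)=E\big[\chi\,\I(r\le M)\,N/M\big],
$$
with the integrand equal to zero if $M=0$. The variable $M$ is a sum of independent indicators, with mean $N(u+h\bar\sigma)=Nu+O(\sqrt n)$. So $E(M/N-u)^2=O(1/n)$, and $P(M<N/8)$ is exponentially small in $n$. Replacing $N/M$ by $1/u$ therefore costs $O(n^{-1/2})$. Replacing $\I(r\le M)$ by $\I(x\le u)$ then costs at most
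$$
4P(|M/N-u|\ge|x-u|)\le4\min\big[1,\ \kappa/\{n(x-u)^2\}\big],
$$
whose integral against $w(u)\,du$ is $O(n^{-1/2})$.

Let $y_{(s)}$ be the $s$th smallest of the individuals' coordinates $y_j$. Its owner is uniformly distributed and independent of its value, so $E\chi=\sum_\pm\frac12(1\pm\bar\sigma)P(y_{(s)}\le u\pm h)$. Put $H(v)=\int_v^\infty w(u)u^{-1}du$. This function lies in $[0,4]$ and has bounded first and second derivatives. We have shown that
$$
N\int\nu_u(r,s)w(u)\,du=\sum_\pm\frac{1\pm\bar\sigma}2\,EH\{x\vee(y_{(s)}\mp h)\}+O(n^{-1/2}).
$$
Now $E|y_{(s)}-y|=O(n^{-1/2})$, and the terms involving $\bar\sigma$ sum to $O(|\bar\sigma|h)=O(n^{-1/2})$. The right-hand side is thus $f_0(x,y)+O(n^{-1/2})$, where
$$
f_0(x,y)=\tfrac12\big[H\{x\vee(y-h)\}+H\{x\vee(y+h)\}\big].
$$
For $x\ge y$,
$$
2\{f_0(y,x)-f_0(x,y)\}=
\begin{cases}
H(x+h)-2H(x)+H(x-h),&x\ge y+h,\\
H(x+h)-H(x)-H(y+h)+H(y),&x<y+h.
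\end{cases}
$$
Both expressions are at most $h^2\sup|H''|=O(n^{-1/2})$ in absolute value. The lemma follows with $f(x,y)=\frac12+\frac14\{f_0(x,y)+f_0(y,x)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Put $\tau=1-1/\gamma$, so that $\rho=\tau/(1+\tau)$.

\emph{Upper bounds.} For finite $\gamma$, Markov's inequality gives $\int_0^1p(t,\ell)\,dt\le\min(1,\ell^{-\gamma})$. The integrands defining $a$ and $b$ are concave and non-decreasing in $p$. Apply Jensen's inequality in $t$ and split the integral over $\ell$ at $\lambda^{-1/\gamma}$. For $\gamma\ne2$ this gives
$$
a(\lambda)\le\kappa_\gamma\lambda^\tau,\qquad b(\lambda)\le\kappa_\gamma\lambda^{\min(\tau,1/2)},
$$
where $\kappa_\gamma$ depends only on $\gamma$. For $\gamma=\infty$ these bounds were noted in Section \ref{sec2}. Taking $\lambda=\eps^{1/(1+\tau)}$ in \eqref{eq:regret}, or $\lambda\to0$ if $\eps=0$, gives $\inf_\Q\Delta\le(\kappa_\gamma+1)\eps^\rho$. The upper bounds now follow from \eqref{eq:curve} and Corollary \ref{cor1}.

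\emph{Lower bounds.} We use Assouad's argument (Tsybakov, 2009, Chapter 2). Let $U=1$, let $Z$ be uniform on a finite set, and let the hazard at $z$ depend only on a bit $\omega_z\in\{0,1\}$. Suppose that flipping $\omega_z$ changes $S(1|z)$ by at least $\theta$, and that the two laws of the sample always have overlap $\int\min(dP,dP')\ge1/4$. The mean errors of $\hat S(1|z)$ under these two laws then sum to at least $\theta/4$. Averaging over $z$ and $\omega$ shows that every estimator has $\err(\hat S)\ge\theta/8$ for some $\omega$.

In each construction below $\Lambda\le1$, so a change in $\Lambda(1|z)$ changes $S(1|z)$ by at least $e^{-1}$ times as much. For constant hazards $x,y\in[1/2,1]$, the Kullback--Leibler divergence between the laws of $(T,D)$ is $\{x\log(x/y)-x+y\}ET\le2(x-y)^2$.

\emph{The term $n^{-1/3}$.} Let $m=\lceil n^{1/3}\rceil$, $z\in\{1,\dots,m\}$, $q(t|z)=z$ and
$$
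\alpha(t|z)=\frac12+\frac{z-1+\omega_z}{2m}.
$$
The hazard is at most one and non-decreasing in $z$, so $\eps(q)=0$. Flipping one bit gives a divergence of at most $n/(2m^3)\le1/2$ for the sample. By \eqref{eq:bh} the overlap exceeds $1/4$, and we may take $\theta=1/(2em)$.

\emph{The term $\sqrt{d/n}$.} Let $z\in\{1,\dots,d\}$ and $\alpha(t|z)=(1+\omega_z\sqrt{d/n})/2$. Let $\Q$ consist of the $2^d$ scores $z\mapsto\omega_z$. It has VC dimension at most $d$ and always contains a score with zero regret. The divergence is again at most $1/2$, and $\theta=\sqrt{d/n}/(2e)$.

\emph{The terms $n^{-\rho}$ and $\eps^\rho$.} Let $z=(j,j')\in\{1,\dots,m\}\times\{1,\dots,L\}$, and put
$$
q(t|z)=\I[(j-1)/m<t\le j/m],\qquad\alpha(t|z)=\omega_z\,m^{1/\gamma}q(t|z).
$$
The moment condition holds, and $\Lambda(1|z)=\omega_zm^{-\tau}$, so $\theta=m^{-\tau}/e$. Flipping one bit changes the law of one observation by at most $1/(Lm^{1+\tau})$ in total variation. The overlap is therefore at least $1/2$ if $Lm^{1+\tau}\ge2n$.

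If $L=1$, then $\eps(q)=0$, and $m=\lceil(2n)^{1/(1+\tau)}\rceil$ gives $\theta\ge\kappa n^{-\rho}$. For general $L$, only pairs within the group with $q=1$ contribute to the regret, so $\eps(q)\le m^{1/\gamma}m^{-2}=m^{-(1+\tau)}$. For $\eps>0$, the choice $L=2n$ and $m=\lceil\eps^{-1/(1+\tau)}\rceil$ gives $\eps(q)\le\eps$ and $\theta\ge\kappa\eps^\rho$.

Each supremum in the theorem is at least the largest of the relevant lower bounds, and hence at least their average.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Antolini, L., Boracchi, P. and Biganzoli, E. (2005). A time-dependent discrimination index for survival data. \emph{Statistics in Medicine} 24, 3927--3944.
\item Berman, P., Raskhodnikova, S. and Yaroslavtsev, G. (2014). $L_p$-testing. \emph{ACM Symposium on Theory of Computing}.
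\item Bladt, M., Henzi, A., van den Heuvel, B. and Ziegel, J. (2026). Survival isotonic distributional regression. arXiv:2608.02914.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 323--375.
\item Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. \emph{Conference on Learning Theory}.
\item Cook, N. R. (2007). Use and misuse of the receiver operating characteristic curve in risk prediction. \emph{Circulation} 115, 928--935.
\item Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.
\item Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.
\item Gandy, A. and Matcham, T. J. (2022). A proper concordance index for time-varying risk. arXiv:2208.03213.
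\item Harrell, F. E., Lee, K. L., Califf, R. M., Pryor, D. B. and Rosati, R. A. (1984). Regression modelling strategies for improved prognostic prediction. \emph{Statistics in Medicine} 3, 143--152.
\item Heagerty, P. J. and Zheng, Y. (2005). Survival model predictive accuracy and ROC curves. \emph{Biometrics} 61, 92--105.
\item Jain, A., Zhang, K. and Bates, S. (2026). Isotonic survival regression: calibrated survival distributions from deep Cox models. arXiv:2605.16571.
\item Lillelund, C. M. et al.\ (2025). Position: stop chasing the C-index when evaluating survival analysis models. arXiv:2506.02075.
\item McKeague, I. W. and Utikal, K. J. (1990). Inference for a nonlinear counting process regression model. \emph{Annals of Statistics} 18, 1172--1187.
\item Narasimhan, H. and Agarwal, S. (2013). On the relationship between binary classification, bipartite ranking, and binary class probability estimation. \emph{Advances in Neural Information Processing Systems} 26.
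\item Nowak-Vila, A., Elgui, K. and Robin, G. (2023). A statistical learning take on the concordance index for survival analysis. arXiv:2302.12059.
\item Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields} 161, 111--153.
\item Saha-Chaudhuri, P. and Heagerty, P. J. (2013). Non-parametric estimation of a time-dependent predictive accuracy curve. \emph{Biostatistics} 14, 42--59.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics} 5, 595--620.
\item Sun, Y., Chiou, S. H. and Wang, M.-C. (2020). ROC-guided survival trees and ensembles. \emph{Biometrics} 76, 1177--1189.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Uno, H., Cai, T., Pencina, M. J., D'Agostino, R. B. and Wei, L. J. (2011). On the C-statistics for evaluating overall adequacy of risk prediction procedures with censored survival data. \emph{Statistics in Medicine} 30, 1105--1117.
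\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 768--774.
\end{list}

\end{document}
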